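# When Relations Move Factors: Two Directed Relation Types Can Stably Identify Arbitrarily Many I.I.D. Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Typed relations make latent factors identifiable by constraining what two samples share. When every shared factor keeps its coordinate, a recent theory shows that sparsity identifies at most $\binom{T}{\lfloor T/2\rfloor}$ factors from $T$ relation types. We show that this ceiling disappears for *directed* relations, which may copy a factor to another coordinate by a rule unknown to the learner. For smooth invertible representations that fit all related pairs, we characterize the identified factors exactly. One suitable type identifies any number of factors. For $T\ge2$ random types that copy each factor with probability $p\in(0,1)$, a positive limiting fraction is identified exactly when $p>1/(2T-1)$. We then drop invertibility, smoothness and knowledge of the latent dimension. For i.i.d. factors that are either copied or resampled, we characterize when approximate consistency and sparsity force unit-variance features to be close, on average, to functions of single factors that cover the factors evenly. Two suitable types achieve this for every sufficiently large number of factors with an absolute constant, and one type cannot. Finally, we bound the margin that controls tolerance to excess sparsity budget, and attain the bound exactly with a fixed number of types.

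## 1 Introduction

Observations $x=f(z)$ do not by themselves determine the latent factors $z$. Anonymous (2026) supplies the missing information through typed relations. Each type lets an unknown subset of factors vary and preserves the others. Under a sparsity condition, all $K$ factors are identified exactly when their relation signatures form an antichain. By Sperner's theorem, this requires
$$K\le\binom{T}{\lfloor T/2\rfloor}. \tag{1}$$

This bound is exact in its model, where a shared value occupies the same coordinate in both samples. Many relations instead change the role of what they share. In a family record, a trait listed under "self" for a mother is listed under "mother" for her child. In consecutive windows of a signal, every shared value moves by one position. We therefore ask: *how many relation types are needed when relations can move factors?*

Our starting point is that *a moving factor can be followed along a sequence of relations until it is lost*. Let one type send $(z_1,z_2,z_3)$ to $(\ast,z_1,z_2)$, where $\ast$ is arbitrary. Only $z_1$ survives two forward steps, and only $z_3$ survives two backward steps. Only $z_2$ survives one step in either direction. One type thus distinguishes three factors.

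Informally, our results are as follows.

> **Suppose** the learner finds features and copying rules that explain the relations and are as sparse as the true rules.
>
> **Then**, for a smooth invertible representation, the words of relations that lose each factor determine which factors are identified. For i.i.d. factors and arbitrary unit-variance features, two margins of the copying rules determine whether identification is stable.

Our contributions are:

1. In Section 3, we prove the exact criterion, give the one-type example, and locate the threshold for random relations. Four random types with $p=1/2$ identify about 99.6% of the factors as $K\to\infty$, whereas Eq. (1) permits six factors.
2. In Section 4, we characterize stability for i.i.d. factors, with no decoder, whitening or smoothness assumption.
3. In Section 5, we prove that the least number of types allowing a stability constant independent of $K$ is exactly two. We also give an upper bound on the separation margin and designs that attain it.

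**Related Work.** The closest work is Anonymous (2026), from which we take the sparsity count, the notion of a signature, and the matching step of Appendix A. That theory builds on paired supervision (Locatello et al., 2020) and mechanism sparsity (Lachapelle et al., 2022). A logarithmic requirement also appears for paired interventions (arXiv:2612.07642). Ahuja et al. (2022) describe non-identifiability through equivariances and imitations of mechanisms, and Theorem 3.1 can be read as determining the possible mixing for our class of relations.

A single temporal relation already identifies independent sources under distributional conditions (Hyvärinen & Morioka, 2017). Section 3 assumes no independence. Guarantees without a decoder have been obtained through entropy regularization (von Kügelgen et al., 2021) and dependency sparsity (Zheng et al., 2026). Section 4 constrains the distribution of the features only through their variances.

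Several of our tools are classical. The shift example is the normal form of Brunovský (1970), and reading words in labelled graphs follows Stallings (1983). We use Shapley effects (Owen, 2014), level-set rounding for dense subgraphs (Charikar, 2000), and the averaging argument of Plotkin (1960). Expansion of random permutations on pairs is due to Friedman et al. (1998), and we use the sharp form of Bordenave & Collins (2019).

## 2 Preliminaries

**Notation.** Let $[K]=\{1,\dots,K\}$, with $K\ge2$. Graphs may have loops and parallel edges, and connectivity ignores directions. We write $e(G)$ for the number of edges of $G$, and $e(U)$ for the number with both ends in a vertex set $U$. Observations are $x=f(z)$, where $f$ is injective on $\mathbb R^K$.

**Definition 2.1** (Design). *A design $G$ consists of injections $\sigma_\tau:D_\tau\to[K]$, with $D_\tau\subseteq[K]$, for $\tau\in[T]$. The latent pairs of type $\tau$ are*
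$$\Gamma_\tau=\{(z,z'):z'_{\sigma_\tau(r)}=z_r\ \text{ for all } r\in D_\tau\}.$$
*We identify $G$ with the labelled graph with edges $r\xrightarrow{\tau}\sigma_\tau(r)$. Its active matrix has $B_{\tau r}=1$ exactly when $r\notin D_\tau$, so $\|B\|_0=TK-e(G)$. The design is in-place if all its edges are loops.*

**Definition 2.2** (Learner). *A learner consists of an encoder into $\mathbb R^d$ and a design $\hat G$ on $[d]$. We write $h:\mathbb R^K\to\mathbb R^d$ for the encoder composed with $f$, and $H_s$ for the set of factors on which $h_s$ depends. The learner is consistent if $h_t(z')=h_s(z)$ for every edge $s\xrightarrow{\tau}t$ of $\hat G$ and every $(z,z')\in\Gamma_\tau$. It is admissible if, in addition, $h$ is a $C^1$ diffeomorphism of $\mathbb R^K$ and $\|\hat B\|_0\le\|B\|_0$.*

Hats denote objects associated with $\hat G$. The setting of Anonymous (2026) is the case in which both designs are in-place.

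**Definition 2.3** (Path signature). *For a word $w$ in the letters $\tau^{\pm1}$, let $D_w$ be the set of factors to which the maps $\sigma_\tau^{\pm1}$ can be applied successively, reading $w$ from left to right. The path signature of $r$ is $S_r=\{w:r\notin D_w\}$.*

For an in-place design, $w\in S_r$ exactly when $r$ varies under some letter of $w$. Path signatures then have the same inclusion order as relation signatures.

## 3 Identifiability from Directed Relations

### 3.1 Sparsity Controls Every Word

The sparsity condition counts only single letters. Nevertheless, it fixes the signatures at all word lengths.

**Theorem 3.1** (Mixing under directed relations). *Let $G$ be any design.*

*(i) Every admissible learner has a permutation $\pi$ such that, for all $s$ and $q$,*
$$\pi(s)\in H_s,\qquad \hat S_s=S_{\pi(s)},\qquad q\in H_s\implies S_q\subseteq S_{\pi(s)}.$$

*(ii) Some admissible learner has linear $h$, $\hat G=G$, and $H_r=\{q:S_q\subseteq S_r\}$ for every $r$.*

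**Remark 3.2** (Proof Sketch). *Invertibility gives $|\hat D_w|\le|D_w|$ for every word. Sparsity forces equality for single letters, so $h$ maps each true relation onto its learned counterpart. The same argument then applies to $h^{-1}$ and gives equality for every word. See Appendix A.*

### 3.2 Identifiability beyond the Sperner Bound

Call $r$ *revealed* if every admissible learner has a coordinate $s$ with $H_s=\{r\}$. Such a coordinate is a diffeomorphic function of $z_r$, since $h$ is onto and has nonsingular Jacobian.

**Corollary 3.3** (Revealed factors). *Factor $r$ is revealed if and only if no $q\ne r$ satisfies $S_q\subseteq S_r$. This property is constant on connected components of $G$. The one-type shift $\sigma(r)=r+1$, for $r\in[K-1]$, reveals all $K$ factors.*

The proof is in Appendix A. Exceeding Eq. (1) does not require a specially chosen design.

**Theorem 3.4** (Threshold for random designs). *Fix $T\ge2$ and $p\in(0,1)$. Draw $T$ independent uniform permutations of $[K]$, and keep each of their $TK$ edges independently with probability $p$. As $K\to\infty$, the fraction of revealed factors converges in probability to*
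$$\theta=1-y^{2T},$$
*where $y$ is the least solution in $[0,1]$ of $y=1-p+py^{2T-1}$. In particular, $\theta>0$ exactly when $p>1/(2T-1)$.*

The proof is in Appendix B. At $p=1/2$, the limit is about $0.854$ for $T=2$ and $0.996$ for $T=4$. For in-place designs with fixed $T$, the revealed fraction tends to zero.

## 4 Learning Representations without a Decoder

We now allow approximate solutions and remove invertibility. Throughout Sections 4 and 5, we use the following sampling model.

**Assumption 4.1** (Copy or resample). *The factors are i.i.d. with a nondegenerate law $\mu$. In a pair of type $\tau$, the coordinates of $z'$ that are not copied are fresh independent draws from $\mu$.*

The learner may choose any $d\ge1$, any design $\hat G$, and any measurable features with $\operatorname{Var}h_s=1$. Its *consistency loss* and *excess budget* are
$$\varepsilon=\frac1d\sum_{(s\xrightarrow{\tau}t)\in\hat G}\mathbb E_\tau\big(h_t(z')-h_s(z)\big)^2,\qquad \Delta=\max\Big\{0,\frac{\|\hat B\|_0}{d}-\frac{\|B\|_0}{K}\Big\}.$$
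Evaluating them requires only typed pairs and the ratio $\|B\|_0/K$.

Two things can go wrong: features may mix factors, or they may omit factors. We measure the first by the *entanglement*
$$\mathrm{Ent}=\frac1d\sum_s\min_r\mathbb E\operatorname{Var}(h_s\mid z_r).$$
Let $\pi(s)$ attain the minimum. The *imbalance* $\mathrm{Imb}$ is the total variation distance between the law of $\pi(s)$, for uniform $s$, and the uniform law on $[K]$. It bounds the fraction of factors that $\pi$ misses.

**Definition 4.2** (Stability and margins). *A design is $C$-stable if every such learner satisfies $\mathrm{Ent}+\mathrm{Imb}\le C(\Delta+\varepsilon)$.*

*Let $\rho=e(G)/K$. The pair graph $G^{(2)}$ has the ordered pairs of distinct factors as vertices, and an edge $(q,r)\xrightarrow{\tau}(\sigma_\tau q,\sigma_\tau r)$ whenever $q,r\in D_\tau$. The balance and separation margins are*
$$\beta=\min_{\varnothing\ne U\subsetneq[K]}\frac{\rho-e(U)/|U|}{1-|U|/K},\qquad \gamma=\rho-\max_{\varnothing\ne U\subseteq V(G^{(2)})}\frac{e(U)}{|U|}.$$

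Thus $\beta$ is the sparsity cost of omitting factors, and $\gamma$ is the cost of combining them in pairs. These two costs control every nonlinear learner.

**Theorem 4.3** (Characterization of stability). *Suppose Assumption 4.1 holds.*

*(i) If $\beta,\gamma>0$, then every learner with unit-variance features satisfies*
$$\mathrm{Ent}\le\frac{4\delta}{\gamma},\qquad \mathrm{Imb}\le\Big(\frac4\gamma+\frac2\beta\Big)\delta,\qquad\text{where }\ \delta=\Delta+\frac{10T\varepsilon}{\gamma}.$$

*(ii) If the design is $C$-stable, then $\beta\ge1/C$ and $\gamma\ge1/(2C)$.*

*Hence a family with fixed $T$ has a common stability constant if and only if both margins are bounded below by a positive constant.*

**Remark 4.4** (Proof Sketch). *We divide the variance of each feature among the factors, obtaining a probability vector. Consistency nearly transports these vectors along $G$. Two independent draws from one vector are then transported along $G$ if they agree, and along the less dense graph $G^{(2)}$ otherwise. The budget forces them to agree most of the time. See Appendix C.*

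Positive margins also imply that every factor is revealed. Otherwise, take $\mu$ Gaussian and normalize the learner of Theorem 3.1(ii), obtaining $\delta=0$ and $\mathrm{Ent}>0$.

An in-place design always has $\beta\le0$, as a factor with the most loops shows. Its learner can meet the budget by keeping only that factor. When $\beta>0$, sparsity itself prevents this collapse.

## 5 How Many Relation Types Does Stability Need?

### 5.1 One Type Is Not Enough

**Proposition 5.1** (Lower bound). *Suppose deleting at most $\alpha K$ edges of $G$ leaves components with at most $M$ vertices. Then some learner with $d=K$ and $\hat G=G$ has*
$$\Delta=0,\qquad\varepsilon\le4\alpha,\qquad\mathrm{Ent}\ge\tfrac12-O_{M,T}(1/K).$$
*For standard Gaussian factors, $h$ can be orthogonal. In particular, no family of one-type designs with $K\to\infty$ has a common stability constant.*

The proof is in Appendix D. For Gaussian factors, the instability therefore persists even with perfect reconstruction, the correct prior and the true design.

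### 5.2 Two Types Are Enough

**Theorem 5.2** (Two-type construction). *For every sufficiently large $K$, there is a design with $T=2$, $\beta\ge1/30$ and $\gamma\ge1/256$. It reveals all factors, and under Assumption 4.1 it is $C$-stable for an absolute constant $C$.*

We start with two random permutations and delete a small, well-spaced set of edges from one. A pair of factors meets a deleted edge almost twice as often as a single factor. Expansion prevents any set of pairs from avoiding this cost. The proof is in Appendix E.

### 5.3 The Largest Separation Margin

**Theorem 5.3** (Optimal margin). *Every design satisfies*
$$\gamma\le\frac{TK}{4(K-1)}. \tag{2}$$
*Fix $T\ge1536$ divisible by $12$. For every sufficiently large $K$ divisible by $4$, some design attains equality in Eq. (2) and has $\beta\ge7T/16$.*

The proof is in Appendix F. These designs guarantee $\mathrm{Ent}\le16(\Delta+40\varepsilon)/T$. Conversely, every design admits an exactly consistent learner with $\mathrm{Ent}=1/2$ and excess budget at most the right side of Eq. (2) (Appendix C, Step 5).

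## 6 Discussion and Limitations

The logarithmic number of types in Eq. (1) is a cost of keeping shared factors in place. When relations can move factors, the least number of types is one for exact identification and two for dimension-free stability.

**Limitations.** Our gains require such relations to be present in the data, and Eq. (1) remains sharp for in-place relations. Section 3 requires consistency on all related pairs. Sections 4 and 5 require i.i.d. factors and concern population losses. They show that a typical feature is close to a function of one factor, but that function need not be invertible. We give no optimization algorithm and report no experiments.

## A Proof of Theorem 3.1 and Corollary 3.3

**Step 1: consistency transports supports.** Let $s\xrightarrow{\tau}t$ be a learned edge. In $\Gamma_\tau$, the coordinates of $z$ outside $D_\tau$ are free, as are those of $z'$ outside $\sigma_\tau(D_\tau)$. Hence $h_s$ and $h_t$ are the same function of the copied values, which gives $H_s\subseteq D_\tau$ and $H_t=\sigma_\tau(H_s)$. The same reasoning applies to inverse letters. By induction on the word,
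$$s\in\hat D_w\implies H_s\subseteq D_w. \tag{3}$$

**Step 2: invertibility gives a matching.** A nonzero term in the Jacobian determinant at any point gives a permutation with $\pi(s)\in H_s$. By Eq. (3), $\pi(\hat D_w)\subseteq D_w$. Thus $|\hat D_w|\le|D_w|$ for every word. Sparsity has not yet been used.

**Step 3: sparsity makes the inverse consistent.** Sparsity says $\sum_\tau|\hat D_\tau|\ge\sum_\tau|D_\tau|$, so $|\hat D_\tau|=|D_\tau|$ for each $\tau$. The linear spaces $\Gamma_\tau$ and $\hat\Gamma_\tau$ therefore have equal dimension. The homeomorphism $h\times h$ of $\mathbb R^{2K}$ maps the first into the second. The image is closed, and it is open in $\hat\Gamma_\tau$ by invariance of domain. It is thus all of $\hat\Gamma_\tau$.

Consequently $(h^{-1},G)$ is consistent when $\hat G$ is regarded as the true design. Steps 1 and 2 now give $|D_w|\le|\hat D_w|$. Hence $\pi(\hat D_w)=D_w$ for all $w$, which means $\hat S_s=S_{\pi(s)}$. Eq. (3) gives $S_q\subseteq\hat S_s$ for $q\in H_s$, proving (i).

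**Step 4: all permitted mixing occurs at once.** Let $Q_r=\{q\ne r:S_q\subseteq S_r\}$. Consider an edge $r\xrightarrow{\tau}t$ and some $q\in Q_r$. Then $q\in D_\tau$, and
$$w\in S_{\sigma_\tau q}\iff\tau w\in S_q\implies\tau w\in S_r\iff w\in S_t.$$
So $\sigma_\tau$ maps $Q_r$ into $Q_t$. The inverse letter shows that this map is a bijection. Therefore
$$h_r(z)=z_r+\frac1K\sum_{q\in Q_r}z_q$$
is consistent with $\hat G=G$. Its matrix is strictly diagonally dominant, hence invertible. This proves (ii).

**Step 5: the corollary.** If $Q_r=\varnothing$, part (i) gives $H_{\pi^{-1}(r)}=\{r\}$. Otherwise, no coordinate in Step 4 has support $\{r\}$. Step 4 also shows that $|Q_r|$ is constant on components.

For the shift, $\tau^j\in S_r$ exactly when $j>K-r$, and $\tau^{-j}\in S_r$ exactly when $j\ge r$. So $S_q\subseteq S_r$ forces both $q\le r$ and $q\ge r$. □

## B Proof of Theorem 3.4

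The number $\theta$ is the probability that the root cluster $\mathcal C$ is infinite in bond percolation with parameter $p$ on the $2T$-regular tree. We use two standard facts about supercritical Galton–Watson trees with bounded offspring (Lyons & Peres, 2016). Almost surely on survival, generation sizes grow exponentially, and the subtree of infinite lines of descent has a branch point below each of its vertices.

**Step 1: local structure.** Let $F$ be the graph before deletion. Let $F(r,j)$ consist of the edges on walks of length at most $j$ from $r$, and put $k=\lfloor\sqrt{\log K}\rfloor$.

Exploring $F(r,6k)$ exposes $K^{o(1)}$ permutation values. Each exposed edge ends at a previously seen vertex with conditional probability at most $K^{-1+o(1)}$. This ball therefore contains a cycle with probability at most $K^{-1+o(1)}$, and more than one with probability at most $K^{-2+o(1)}$.

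By a union bound, the event $\mathcal E$ that every such ball has at most one cycle has probability $1-o(1)$. The same exploration shows that the balls around two given vertices are disjoint trees with probability $1-o(1)$.

**Step 2: small components reveal almost nothing.** Fix $M$. By Step 1 and Chebyshev's inequality, the fraction of vertices in components of size at most $M$ converges in probability to $\Pr(|\mathcal C|\le M)$.

Vertices with isomorphic rooted labelled components have equal signatures. The number of such rooted graphs is bounded in terms of $M$ and $T$, so only boundedly many of these vertices are revealed. Letting $M\to\infty$, the revealed fraction is at most $\theta+o(1)$ in probability. This finishes the case $\theta=0$, so assume $\theta>0$.

**Step 3: vertices with three large branches are revealed.** A word is *reduced* if no letter is followed by its inverse. Call $r$ a *hub* if $F(r,5k)$ is a tree and there are three letters, each of which begins at least $(\log K)^2$ reduced words $w$ of length $k$ with $r\in D_w$.

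Condition on a graph $F$ satisfying $\mathcal E$ and on which edges of $F(r,k)$ are kept. This determines whether $r$ is a hub. Suppose it is, and fix $q\ne r$. We claim that one of the three letters has the following property: the walks in $F$ from $q$ along reduced words of length $k+1$ beginning with that letter have distinct last edges, all outside $F(r,k+1)$.

- If $q$ is within distance $3k$ of $r$, these walks lie in the tree $F(r,5k)$. Any letter that does not point toward $r$ works.
- Otherwise, $F(q,k+1)$ and $F(r,k+1)$ are disjoint for large $K$. The former has at most one cycle, and at most two letters at $q$ lie on it or lead to it. Any other letter works.

Extend each of the hub's words $w$ beginning with this letter to a reduced word $w^+$ of length $k+1$. Let $\ell_w$ and $\ell'_w$ be the last edges of its walks from $r$ and from $q$. All these edges are distinct and lie outside $F(r,k)$, so they are still kept independently.

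If $\ell_w$ is kept and $\ell'_w$ is deleted, then $w^+\in S_q\setminus S_r$. The conditional probability of $S_q\subseteq S_r$ is thus at most
$$\big(1-p(1-p)\big)^{(\log K)^2}=o(K^{-2}).$$
A union bound over $(r,q)$ shows that all hubs are revealed with probability $1-o(1)$.

**Step 4: large components contain hubs.** By the two standard facts, an infinite $\mathcal C$ almost surely contains a vertex with three exponentially growing branches. Couple $F(r,6k)$ with the regular tree, using Step 1. Since $k\to\infty$ and $e^{ck}/(\log K)^2\to\infty$ for each $c>0$, a given vertex $r$ is connected to a hub with probability at least $\theta-o(1)$.

By Step 3 and Corollary 3.3, the expected revealed fraction is at least $\theta-o(1)$. The fraction lies in $[0,1]$, so together with Step 2 this proves convergence in probability. □

## C Proof of Theorem 4.3

**Step 1: assign variance to factors.** A square-integrable function $u$ of independent variables has the orthogonal Hoeffding (1948) decomposition $u=\sum_Ju_J$. Here $u_J$ depends only on the variables in $J$ and has mean zero in each of them. If $\operatorname{Var}u=1$, its Shapley effects
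$$\nu(i)=\sum_{J\ni i}\frac{\|u_J\|^2}{|J|}$$
form a probability vector. Let $\nu_s$ be this vector for $h_s$, and put
$$\chi_s=1-\sum_q\nu_s(q)^2,\qquad\chi=\frac1d\sum_s\chi_s.$$
Note that $1-\max_q\nu_s(q)\le\chi_s$.

Let $v_s=\max_r\|h_{s,\{r\}}\|^2$. This maximum is attained at $\pi(s)$, and $\mathrm{Ent}=\frac1d\sum_s(1-v_s)$. Each set of size at least two gives at most half its variance to any one factor, so $\nu_s(q)\le(1+v_s)/2$. Therefore
$$\mathrm{Ent}\le2\chi. \tag{4}$$

**Step 2: consistency transports these vectors.** Fix a learned edge $\ell=(s\xrightarrow{\tau}t)$ with loss $\varepsilon_\ell$. View $u=h_s(z)$ and $u'=h_t(z')$ as functions of $z$ and the fresh draws. Let $\nu,\nu'$ be their Shapley vectors on this common set of independent variables. By Cauchy–Schwarz,
$$\operatorname{Cov}(u,u')\le\sum_i\sum_{J\ni i}\frac{\|u_J\|\,\|u'_J\|}{|J|}\le\sum_i\sqrt{\nu(i)\nu'(i)}.$$
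Hence $\|\sqrt\nu-\sqrt{\nu'}\|_2^2\le\operatorname{Var}(u-u')\le\varepsilon_\ell$.

The two vectors overlap only on copied variables, and their overlap is
$$m_\ell=\sum_{q\in D_\tau}\min\{\nu_s(q),\nu_t(\sigma_\tau q)\}=1-\tfrac12\|\nu-\nu'\|_1.$$
Let $i_0$ maximize $\nu$. The entries of $\nu-\nu'$ sum to zero, which gives the first inequality in
$$1-m_\ell\le\sum_{i\ne i_0}|\nu(i)-\nu'(i)|\le\sqrt{\varepsilon_\ell}\,\big(2\sqrt{\chi_s}+\sqrt{\varepsilon_\ell}\big).$$
The second follows by writing $\nu-\nu'=(\sqrt\nu-\sqrt{\nu'})(\sqrt\nu+\sqrt{\nu'})$ and applying the Cauchy–Schwarz and triangle inequalities.

Each $s$ is the tail of at most $T$ edges. Summing, and using $\gamma\le T$, we obtain
$$\kappa:=\frac1d\sum_\ell(1-m_\ell)\le\varepsilon+2\sqrt{T\varepsilon\chi}\le\frac{\gamma\chi}{4}+\frac{5T\varepsilon}{\gamma}. \tag{5}$$

**Step 3: the separation margin bounds entanglement.** For nonnegative vertex weights $P$ on any graph,
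$$\sum_{a\to b}\min\{P(a),P(b)\}=\int_0^\infty e(\{P>\lambda\})\,d\lambda\le\Big(\max_{U\neq\varnothing}\frac{e(U)}{|U|}\Big)\sum_aP(a). \tag{6}$$
Take $P(q,r)=\frac1d\sum_s\nu_s(q)\nu_s(r)$. A product of minima is at most the minimum of the corresponding products, so
$$m_\ell^2\le\sum_{q,r\in D_\tau}\min\{\nu_s(q)\nu_s(r),\ \nu_t(\sigma_\tau q)\nu_t(\sigma_\tau r)\}.$$
Learned edges of one type have distinct tails and distinct heads. Consequently,
$$\frac1d\sum_\ell m_\ell^2\le\sum_\tau\sum_{q,r\in D_\tau}\min\{P(q,r),P(\sigma_\tau q,\sigma_\tau r)\}.$$

The diagonal pairs have mass $1-\chi$ and form a copy of $G$, whose maximum density is $\rho$ because $\beta>0$. The other pairs have mass $\chi$ and maximum density $\rho-\gamma$. By Eq. (6), the right side is at most $\rho-\gamma\chi$.

Since $m^2\ge1-2(1-m)$ and $e(\hat G)/d\ge\rho-\Delta$, the left side is at least $\rho-\Delta-2\kappa$. Thus $\gamma\chi\le\Delta+2\kappa$. Substituting Eq. (5) gives $\gamma\chi\le2\delta$, and Eq. (4) gives $\mathrm{Ent}\le4\delta/\gamma$.

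**Step 4: the balance margin bounds imbalance.** Let $\bar\nu=\frac1d\sum_s\nu_s$ and $U_\lambda=\{\bar\nu>\lambda\}$. Applying the same summation to $m_\ell$ gives
$$\rho-\Delta-\kappa\le\int_0^\infty e(U_\lambda)\,d\lambda\le\rho-\beta\int_0^\infty|U_\lambda|\Big(1-\frac{|U_\lambda|}{K}\Big)d\lambda.$$
The last integral equals $\frac1{2K}\sum_{q,r}|\bar\nu(q)-\bar\nu(r)|$, which is at least the total variation distance from $\bar\nu$ to uniform. By Eq. (5) and $\gamma\chi\le2\delta$, that distance is at most $(\Delta+\kappa)/\beta\le2\delta/\beta$.

Finally, $\nu_s(\pi(s))\ge v_s$, so the law of $\pi(s)$ is within $\mathrm{Ent}$ of $\bar\nu$. This proves (i).

**Step 5: both margins are necessary.** Choose $\phi$ with mean zero and variance one under $\mu$.

For a set $U$ attaining $\beta$, take the features $\phi(z_r)$, $r\in U$, with the induced design. Then $\varepsilon=0$, $\mathrm{Imb}=1-|U|/K>0$, and $\Delta=\max\{\beta,0\}\,\mathrm{Imb}$.

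For a set $U$ attaining $\gamma$, take the features $(\phi(z_q)+\phi(z_r))/\sqrt2$, $(q,r)\in U$, with the design induced by $G^{(2)}$. Then $\varepsilon=0$, $\mathrm{Ent}=1/2$, and $\Delta=\max\{\gamma,0\}$.

Applying $C$-stability to these two learners proves (ii). □

## D Proof of Proposition 5.1

Pair up the remaining components that are isomorphic as labelled graphs. At most one component per isomorphism class is left over, accounting for $O_{M,T}(1)$ vertices.

For each pair, fix an isomorphism $r\mapsto r^*$ from the first component to the second. With $\phi$ as above, set
$$h_r=\frac{\phi(z_r)+\phi(z_{r^*})}{\sqrt2},\qquad h_{r^*}=\frac{\phi(z_r)-\phi(z_{r^*})}{\sqrt2}.$$
Set $h_r=\phi(z_r)$ on leftover vertices. Every retained edge has zero loss, and every deleted edge has loss at most $4$. Every paired feature has residual variance $1/2$. For standard Gaussian factors, taking $\phi$ to be the identity makes $h$ orthogonal.

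A one-type design is a disjoint union of paths and cycles, so $\alpha=2/M$ works for every $M$. A common stability constant would give $1/2\le8C/M$ as $K\to\infty$, which fails for $M>16C$. □

## E Proof of Theorem 5.2

We use the following case of Bordenave & Collins (2019, Theorem 4 in the arXiv version).

**Fact E.1.** *Fix $m\ge2$ and $\xi>0$. Let $g_1,\dots,g_m$ be independent uniform permutations of $[K]$, acting on ordered pairs of distinct points. With probability $1-o(1)$, the operator $A=\sum_i(g_i+g_i^{-1})$ has norm at most $2\sqrt{2m-1}+\xi$ on functions of mean zero.*

Considering functions of the first point gives the same bound for the action on $[K]$.

**Step 1: the construction.** Draw uniform permutations $a,b$. Call $x$ *eligible* if the $32$ points $a^jx$ and $a^jbx$, for $0\le j\le15$, are distinct. A given point is ineligible with probability $O(1/K)$. We can therefore fix $a,b$ with only $o(K)$ ineligible points and with the norm in Fact E.1 at most $7/2$.

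Choose eligible points greedily. After choosing $x$, discard every $x'$ for which $x'$ or $bx'$ lies in $\{a^jx,a^jbx:|j|\le15\}$. Each choice discards at most $124$ points. For large $K$, we obtain a set $X$ of size $\lceil K/128\rceil=:\eta K$, with $1/128\le\eta\le1/100$.

The sets $X$ and $bX$ are disjoint. Their union $Y$ is *spaced*, meaning that $a^jy\notin Y$ for $y\in Y$ and $1\le j\le15$. Let $\sigma_1=a$, and let $\sigma_2$ be $b$ restricted to $[K]\setminus X$. Then $\rho=2-\eta$.

**Step 2: three counting estimates.** Let $V$ be either $[K]$ or the set of ordered distinct pairs. Put $N=|V|$, fix $U\subseteq V$, and put $W=V\setminus U$. Let $\partial_a,\partial_b$ count the $a$-edges and $b$-edges between $U$ and $W$ before deletion.

Define $L(U)=4|U|-2e(U)$ after deletion. Deleting edges only increases this quantity, so the spectral bound gives
$$L(U)\ge\partial_a+\partial_b=\langle 1_U,(4I-A)1_U\rangle\ge\frac{|U||W|}{2N}. \tag{7}$$
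Let $\partial_b'$ count the retained crossing $b$-edges, and let $n(U)$ count the ends of deleted edges in $U$. Counting the four edge ends at each vertex gives
$$L(U)=\partial_a+\partial_b'+n(U). \tag{8}$$
Finally, $W$ consists of whole $a$-cycles and $\partial_a/2$ proper arcs of $a$-cycles. Any spaced set $Y'\subseteq V$ therefore satisfies
$$|W\cap Y'|\le\partial_a/2+|W|/16. \tag{9}$$

**Step 3: the separation margin.** In the pair graph, we claim that $L(U)\ge3\eta|U|$. If $|W|\ge6\eta N$, this follows from Eq. (7).

Suppose $|W|<6\eta N$. Every pair meeting $X$ loses its outgoing $b$-edge, so $n(V)\ge(4\eta-2\eta^2)N$. Let $Y_i$ be the set of pairs whose $i$th entry lies in $Y$. Both sets are spaced, and Eq. (9) gives
$$n(W)\le|W\cap Y_1|+|W\cap Y_2|\le\partial_a+|W|/8.$$
By Eq. (8),
$$L(U)\ge n(V)-|W|/8\ge\big(4-2\eta-\tfrac34\big)\eta N\ge3\eta|U|.$$
Thus $e(U)/|U|\le2-3\eta/2$, and $\gamma\ge\eta/2\ge1/256$.

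**Step 4: the balance margin.** In $G$, the bound $\beta\ge1/30$ is equivalent to
$$L(U)\ge2\eta|U|+\frac{|U||W|}{15K}\qquad\text{for all }U.$$
If $|W|\ge K/10$, this follows from Eq. (7) and $\eta\le1/100$.

Otherwise, put $y=|W\cap Y|$. Then $n(U)=2\eta K-y$ and $\partial_b'\ge\max\{0,\partial_b-y\}\ge(\partial_b-y)/3$. Applying Eqs. (8), (9) and (7) in turn,
$$L(U)-2\eta K\ge\partial_a+\frac{\partial_b-4y}{3}\ge\frac{\partial_a+\partial_b}{3}-\frac{|W|}{12}\ge\Big(\frac3{20}-\frac1{12}\Big)|W|=\frac{|W|}{15}.$$
This proves the bound on $\beta$. The remaining assertions follow from Theorem 4.3 and the observation after Remark 4.4. □

## F Proof of Theorem 5.3

**Step 1: the upper bound.** Taking $U$ to be the whole pair graph gives
$$\gamma\le\sum_\tau\Big(\frac{|D_\tau|}{K}-\frac{|D_\tau|(|D_\tau|-1)}{K(K-1)}\Big)=\sum_\tau\frac{|D_\tau|(K-|D_\tau|)}{K(K-1)}\le\frac{TK}{4(K-1)}.$$

**Step 2: the construction.** Put $n=T/6$, an even integer that is at least $256$. Since $2\sqrt{n-1}<n/8$, Fact E.1 supplies $n/2$ permutations for which $A$ has norm at most $n/8$ on mean-zero functions, both on points and on pairs. Together with their inverses, they form a list of $n$ permutations.

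Divide $[K]$ into four equal classes. Restrict each listed permutation to each of the six unions of two classes, obtaining $T$ types.

Each point lies in three unions, so $\rho=3n$. For $U\subseteq[K]$ and $u=|U|/K$,
$$e(U)=3\langle1_U,A1_U\rangle\le3n|U|\big(u+(1-u)/8\big).$$
Hence $\beta\ge21n/8=7T/16$.

**Step 3: the whole pair graph has maximum density.** Let $N=K(K-1)$. Let $Z$ be the set of pairs within one class, and put
$$\zeta=\frac{|Z|}{N}=\frac{K/4-1}{K-1}<\frac14.$$
A pair lies in three unions if it belongs to $Z$, and in one otherwise. Thus
$$e(U)=\langle1_U+2\cdot1_{U\cap Z},\,A1_U\rangle,$$
and the whole pair graph has density $n(1+2\zeta)$.

Put $u=|U|/N$. If $u\le5/8$, separating the constant and mean-zero parts gives
$$e(U)\le n|U|\big(u+2\zeta+\tfrac38\big)\le n(1+2\zeta)|U|.$$
If $u>5/8$, let $W$ be the complement of $U$. Every permutation edge occurs at least once in the pair graph. The number of edges touching $W$ is therefore at least
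$$2n|W|-\langle1_W,A1_W\rangle\ge n|W|\big(2-\tfrac38-\tfrac18\big)\ge n(1+2\zeta)|W|.$$
Subtracting from the total again gives $e(U)\le n(1+2\zeta)|U|$. We conclude that
$$\gamma=3n-n(1+2\zeta)=\frac{TK}{4(K-1)}.\qquad\square$$
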